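\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Sharp Limits on the Gains from Migration\\ and Job Size Information across\\ Independently Powered Green Datacenters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the geographical load balancing model of Neglia, Sereno and Bianchi, a dispatcher places jobs of unknown size on renewable-powered datacenters and never moves them. We determine the most that can be gained by lifting these two restrictions, when the energy sources are independent copies of an arbitrary finite Markov chain. The baseline is the best dispatcher in a large federation. With exponential job sizes and load $\rho$, an average of $m$ migrations per job multiplies the renewable share of the work by at most $1+m(1-e^{-(1-\rho)/(m\rho)})$. If sizes are known, the same holds with $m+1$ in place of $m$. Both factors are best possible for every $m$ and $\rho$. We also find the exact worst-case gain, over all sources and loads, in two settings: a cap on the migrations of each exponential job of unknown size, and known sizes of any finite-mean distribution without migration. In the first, one migration raises the renewable share by at most $1/4$. In the second, the increase is at most $1/4$ for exponential sizes and at most $1/e$ in general. None of these constants can be lowered.
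\end{abstract}

\section{Introduction}

An operator with many small datacenters can reduce its use of grid energy by sending work to the places where renewable energy is being produced. Neglia, Sereno and Bianchi~\cite{nsb} quantified this saving for sources that alternate between a sunny and a cloudy state. Their mean field formula can fall short of the obvious bound, the smaller of supply and demand. As they observe, the reason is that a job stays where it started while the weather changes.

Take a federation at load just below $1/2$, in which jobs, sunny periods and cloudy periods are all exponential with mean one. The formula of~\cite{nsb} says that renewables cover $2/3$ of the work. A scheduler that moves a job whenever its site turns cloudy covers almost all of it, with one migration per job on average. The gain is a factor $3/2$. For richer sources one might expect much more, especially if the scheduler knows the size of each job and can fit it into a predictable sunny period.

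We show how far such improvements can go. The sources are independent copies of any finite Markov chain. Let $u$ be the renewable share of the work under a given scheduler, with any number of sites. Let $u_0$ be the best share that a large federation achieves with no migration, no size information and no deliberate waiting.

\begin{itemize}
\item For exponential sizes, load $\rho$ and $m$ migrations per job on average,
\[
u\le \Big(1+n\big(1-e^{-(1-\rho)/(n\rho)}\big)\Big)\,u_0,
\]
where $n=m$ if sizes are unknown and $n=m+1$ if they are known. The factor is sharp for every $m$ and $\rho$ (Theorem~\ref{t:budget}). In this worst-case sense, knowing the sizes is worth exactly one migration per job. In the example above, no other source could push the factor $3/2$ beyond about $1.63$.
\item If sizes are exponential and unknown, and no job moves more than $m$ times, we find the supremum of $u$ for each value of $u_0$. In particular $u-u_0\le m(m+1)^{-1-1/m}$, which is $1/4$ for $m=1$ (Theorem~\ref{t:cap}).
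\item If sizes are known and jobs do not move, we find this supremum for every size distribution with finite mean (Theorem~\ref{t:size}). For exponential sizes it is the same curve as for one migration. Over all distributions, the supremum of $u-u_0$ is $1/e$ (Theorem~\ref{t:e}).
\end{itemize}
In the last two items the supremum ranges over loads as well as sources, and our examples approach it at light load.

Section~2 reviews earlier work and Section~3 sets out the model. Section~4 links a large federation to a problem about a single site. Section~5 proves the bounds and gives the matching examples, and it ends by showing that Theorem~\ref{t:budget} fails for correlated sources.

\section{Related Work}

Geographical load balancing has been studied mainly through deterministic and online optimization~\cite{liu,lin}. Lechowicz et al.~\cite{soad} include movement costs and deadlines, and they compare an online algorithm with an offline one that has the same actions. Sukprasert et al.~\cite{suk} measure the limits of workload shifting on carbon intensity traces, and report that simple policies obtain most of the benefit.

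Whether running jobs should be migrated is an old question when the objective is delay~\cite{elz,hbd}. In offline deadline scheduling, Megow and Zondervan~\cite{mz} recently found the exact number of identical machines needed to dispense with migration, and~\cite{kk} studies unrelated machines. Those models have no random supply. In the online allocation of reusable resources, the usual benchmark is, like the algorithm, ignorant of the usage durations~\cite{giu}.

Our reduction to one site uses known ideas. These are Whittle's relaxation~\cite{whittle}, which was applied to energy-efficient dispatching in~\cite{fm}, and the virtual simulation and the priority by identifier of Hong et al.~\cite{ftva,id}. Lemmas~\ref{l:spare} and~\ref{l:single} adapt them to Poisson arrivals and general job sizes. The functions $2w-w^2$ and $w-w\ln w$ that appear below also bound the prophet regions of Hill~\cite{hill} and of Hill and Kertz~\cite{hk}. Those results concern foresight of rewards in a single stopping problem, whereas all our schedulers have the same information about the weather.

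The closest work is~\cite{nsb}, which analyzes one non-migrating policy for two-state sources and exponential jobs. We know of no earlier sharp bound on the value of limited migration or of size information in that model.

\section{Problem}

There are $N$ datacenters, which we call \emph{sites}. Each runs one job at a time at unit speed. Jobs arrive at an initially empty system as a Poisson process of rate $N\rho$, with $0<\rho<1$. Their sizes are independent and positive, with a common distribution $G$ of mean one. We write $L$ for a generic size and $\bar G(t)=\PP(L>t)$.

A \emph{source} is a finite irreducible continuous time Markov chain with a \emph{level} $r\in[0,1]$ attached to each state. The level is the fraction of a busy site's power that the source supplies, and $s$ denotes its stationary mean. The sites have independent stationary copies $X_1,\dots,X_N$ of the source, independent of the jobs.

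A \emph{scheduler} knows the model, observes sources and arrivals up to the present, and may randomize. It is \emph{size-aware} if it sees the size of a job on arrival, and \emph{blind} if it only sees completions. It may keep jobs in a central queue. It may also interrupt a job and resume it on any site, at once or later, at no cost. Every interruption counts as a \emph{migration}, and the uninterrupted stretches of service are \emph{segments}. A scheduler has \emph{budget} $m$ if its expected number of migrations up to time $H$ is at most $(m+o(1))N\rho H$ as $H\to\infty$. It is \emph{work conserving} if no job waits while a site is idle.

Let $B_i(t)$ indicate that site $i$ is busy. The \emph{renewable share} of a scheduler is
\[
u=\limsup_{H\to\infty}u_H,\qquad
u_H=\frac{1}{N\rho H}\,\E\int_0^H\sum_{i=1}^N B_i(t)\,r(X_i(t))\,dt\le 1 .
\]
The energy cost per site considered in~\cite{nsb} is $\rho(1-u)$, so an upper bound on $u$ is a lower bound on that cost.

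A \emph{dispatcher} is a blind, work conserving scheduler that never migrates. For a given source, load and size distribution, our baseline is
\[
u_0=\limsup_{N\to\infty}\ \sup\{u:\text{ dispatchers on $N$ sites}\}.
\]
All proofs remain valid with $\liminf$ in this definition.

One upper bound on $u_0$ suffices for our examples. Split the level as $r=r_1+r_2$ with $r_1,r_2\ge0$, and let $s_2$ be the stationary mean of $r_2$. Suppose that a job of random size collects expected $r_1$-energy at most $h$, whatever the state in which it starts. A dispatcher starts a job without knowing its size, and it cannot collect more $r_2$-energy than is produced. Hence
\begin{equation}\label{e:base}
u_0\le h+s_2/\rho .
\end{equation}
Consider for instance exponential sizes and the source of~\cite{nsb}, which turns sunny at rate $\nu_S$ and cloudy at rate $\nu_C$. The choices $r_2=r$ and $r_1=r$ give
\[
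\rho u_0\le\min\Big\{s,\ \rho\,\frac{\nu_S+1}{\nu_S+\nu_C+1}\Big\}.
\]
The right side is the limit obtained in~\cite{nsb} for the dispatcher that prefers sunny sites. Thus $u_0$ extends their formula to arbitrary sources.

\section{Fluid Model}

\subsection{Spare servers}

Schedulers are easier to design when a few jobs can be sent elsewhere. A \emph{$\kappa$-relaxed scheduler} has, besides the $N$ sites, unlimited spare servers of level zero. It never lets a job wait. Each job carries a Poisson process of \emph{marks} of rate $\kappa\ge0$ and is moved only at its marks. The mark processes are independent of each other and of the arrivals and sizes. The \emph{spare load} is the long-run mean number of jobs on spare servers, divided by $N$. Long-run means and rates are always upper limits of expected time averages.

Along a sequence of systems with $N\to\infty$, a nonnegative process is \emph{negligible} if its long-run mean is $o(N)$. A family of segments is \emph{rare} if its members begin at long-run rate $o(N)$. The long-run mean number of running jobs that have received more than $T$ units of service is at most
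\begin{equation}\label{e:old}
N\rho\,\E(L-T)^+ .
\end{equation}
Since $T$ can be taken large, a rare family occupies a negligible number of servers.

\begin{lemma}\label{l:spare}
Given $\rho$, $G$, $\kappa$ and $\epsilon>0$, there is $\eta>0$ such that the following holds for every source and every $N\ge1/\eta$. A $\kappa$-relaxed scheduler with spare load at most $\eta$ can be turned into a work conserving scheduler whose renewable share is smaller by at most $\epsilon$. Blindness, the budget, and any cap on the migrations of a job are preserved.
\end{lemma}

\begin{proof}
It suffices to show that the loss vanishes along any sequence of sources and relaxed schedulers with $N\to\infty$ and spare load tending to zero.

Order the sites uniformly at random and simulate the relaxed scheduler. When it begins a segment on a site that is idle in reality, put the real job there. If that site is occupied, or if the segment goes to a spare server, put the real job on the last idle site in the order and call the real segment \emph{stray}. The site that a moving job leaves counts as idle. An arrival that finds no idle site joins a first-come first-served queue and is later run as a single stray segment. In the simulation it is replaced by a job with a fresh independent size. The simulation therefore has the right law and is independent of the order.

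The number of simulated jobs is Poisson with mean tending to $\rho N$. So the number of sites busy in the simulation differs negligibly from $\rho N$. The number $B$ of sites busy in reality is at least $\min(N,J)$, where $J$ is the population of an infinite-server queue fed with the real jobs. The long-run mean of $B$ is at most $\rho N$. Hence $|B-\rho N|$ is negligible too. As arrivals are Poisson, jobs that wait are rare.

Call $\alpha\in[0,1)$ \emph{good} if stray segments on the first $\alpha N$ sites are rare. Zero is good. Call a site \emph{missed} when it has a simulated segment that is not running there in reality. We claim that if $\alpha$ is good, then
\begin{enumerate}
\item[(a)] the number of missed sites among the first $\alpha N$ is negligible;
\item[(b)] $\alpha'$ is good, where $1-\alpha'=(1-\alpha)(1+\rho)/2$.
\end{enumerate}

If a site is missed at time $t$, then its simulated segment is older than $T$, or it belongs to a job that waited, or the site hosted a stray segment during $[t-T,t]$. For fixed $T$, the last two cases concern a negligible number of the first $\alpha N$ sites. The first case is bounded by~\eqref{e:old}. This proves (a).

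Because the order is random, the simulation keeps $\alpha\rho N$ of the first $\alpha N$ sites busy, up to a negligible error. By (a), the number of really busy sites among the others exceeds $(1-\alpha)\rho N$ only negligibly. Put $\zeta=(1-\alpha)(1-\rho)/4$. Outside a vanishing expected fraction of time, at least $\zeta N$ of the last $(1-\alpha')N$ sites are then idle.

Let $A_t$ count the arrivals and marks in $(t,t+\delta]$, where $\delta=\zeta/(2+2\kappa)$. It has mean at most $\zeta N/2$ and variance $O(N)$. If $\zeta N$ of those last sites are idle at $t$ and $A_t\le\zeta N$, no stray segment begins on the first $\alpha'N$ sites during $(t,t+\delta]$. Otherwise at most $A_t$ do, apart from jobs that waited. Averaging over $t$ and using the Cauchy--Schwarz inequality proves (b).

By (b) there are good values arbitrarily close to one. By (a) the total number of missed sites is negligible, and this number bounds the rate at which energy is lost.
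\end{proof}

\subsection{A single site}

Consider one site with an unlimited supply of jobs. A \emph{plan} with horizon $H$ starts jobs during $[0,H)$, one at a time, and never interrupts them. It uses the past of its own source, the completions of its own jobs, and private randomness. Its \emph{rate} $a$ is the expected number of starts divided by $H$. Its \emph{value} $v$ is the expected renewable energy used in $[0,H]$, divided by $H$.

Let $F_H(a)$ be the supremum of the values of plans with rate at most $a$. This function is nondecreasing. It is concave because plans can be mixed, and $0\le F_H(a)\le a$ by Wald's identity.

\begin{lemma}\label{l:single}
$\limsup_{H\to\infty}F_H(\rho)\le\rho u_0$.
\end{lemma}

\begin{proof}
Take a nearly optimal plan of rate at most $\rho$. Delay its $j$th start by $e_1+\dots+e_j$, where the $e_i$ are independent exponentials of rate $\gamma$, and cancel starts after $H$. The delayed plan starts jobs with a stochastic intensity at most $\gamma$, and its value tends to the original one as $\gamma\to\infty$. Treat the always-busy plan in the same way. For large $\gamma$ its rate exceeds $\rho$, and its value is close to $s$, the largest possible. Mixing the two gives a plan with rate exactly $\rho$, intensity at most $\gamma$, and value as close to $F_H(\rho)$ as we wish.

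Let each of $N$ sites run this plan afresh in consecutive blocks of length $H$, beginning at an independent uniform time in $[0,H]$. Let $\gamma_i(t)$ be the intensity with which site $i$ requests a job, and let $\Lambda=\sum_i\gamma_i$. Assign an arrival to site $i$ with probability $\gamma_i/\max(\Lambda,N\rho)$, and to a spare server with the remaining probability. In addition, give site $i$ fictitious jobs with intensity $\gamma_i(1-N\rho/\Lambda)^+$.

Site $i$ then receives jobs with total intensity $\gamma_i$, so the $N$ plans evolve independently. For $t\ge H$ we have $\E\gamma_i(t)=\rho$, and hence $\E|\Lambda(t)-N\rho|\le\gamma\sqrt N$. Fictitious and unassigned jobs thus have rate $O(\sqrt N)$.

An assigned job may find its site occupied by a job from an earlier block. In that case run it on a spare server and report its completion to the plan. Let $D$ be the time by which the last job of a block overruns the block. For every $T$,
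\[
\E D\le T+\rho H\,\E(L-T)^+,
\]
so $\E D=o(H)$ uniformly over plans. The renewal function of $G$ is at most $C(1+t)$, with $C$ depending only on $G$. Later blocks therefore request at most $C(1+\E D/H+\E D)=o(H)$ jobs, in expectation, during the overrun.

No assignment depends on the size of the job concerned, so each fictitious or diverted job represents one unit of work on average. Take $H$ large, then choose the plan, then take $N$ large. The result is a blind $0$-relaxed scheduler with arbitrarily small spare load, whose share falls short of $F_H(\rho)/\rho$ by arbitrarily little. Lemma~\ref{l:spare} turns it into a dispatcher.
\end{proof}

\subsection{Shadows}

Now fix any scheduler on $N$ sites. A plan can simulate the whole federation privately, using its own source as $X_i$ and generating everything else. This is possible because the sources are independent. We call such a plan a \emph{shadow} of site $i$. Its own jobs are distinct from the simulated ones. Its \emph{loss at price $w$} is $w$ times its number of starts, plus the time in $[0,H]$ during which the simulated site is busy and the shadow is idle.

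For a continuous function $\Psi$ on $[0,1]$ define
\begin{equation}\label{e:hat}
\widehat\Psi(z)=\min\Big\{1,\ z+\max_{0\le w\le z}\big(\Psi(w)-w\big)\Big\}.
\end{equation}

\begin{lemma}\label{l:price}
Suppose that for all $H$ and all $w\in[0,1]$ the $N$ sites have shadows with total expected loss at most $N\rho H\,\Psi(w)$. Then $u\le\widehat\Psi(u_0)$.
\end{lemma}

\begin{proof}
Let $w$ be a supergradient of $F_H$ at $\rho$, so that $0\le w\le F_H(\rho)/\rho\le1$. Let $a$ and $v$ be the rate and value of the shadow of a uniformly chosen site. Then
\[
\rho u_H-\rho\Psi(w)\le v-wa\le F_H(\rho)-w\rho .
\]
So $u_H\le\widehat\Psi(F_H(\rho)/\rho)$. Since $\widehat\Psi$ is continuous and nondecreasing, Lemma~\ref{l:single} completes the proof.
\end{proof}

With exponential sizes, the jobs of a shadow may be taken to end at the rings of a Poisson clock of rate one. Rings that occur while the shadow is idle are generated privately. If the scheduler is blind, memorylessness lets the \emph{same clock} complete the simulated jobs on site $i$, and we always use this coupling. If it is size-aware, the shadow's jobs are independent of the simulation.

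\subsection{Predictable sources}

Our size-aware examples share one construction. Either let $n=1$ and $G$ be arbitrary, or let $n\ge1$ be real and $G$ exponential. Cut jobs at Poisson marks of rate $n-1$. The length $Y$ of a segment has law $G$ in the first case and is exponential with rate $n$ in the second. Put $d=(1-\rho)/(n\rho)$, so that $\E Y+d=1/(n\rho)$.

An \emph{episode} with profile $f$ is a period in which the level is $f(y)$ when time $y$ remains. A \emph{dark} period has level zero.

\begin{lemma}\label{l:episode}
Let $f=f_1+f_2\le1$ with $f_1,f_2\ge0$ measurable. Suppose that a job collects expected energy at most $h$ from any starting time, on every deterministic path made of episodes with profile $f_1$ separated by dark periods of length at least $d$. Then for every $\epsilon>0$ there is a source with
\[
u_0\le h+n\,\E\!\int_0^Y\! f_2+\epsilon
\]
on which, for all large $N$, a work conserving size-aware scheduler with budget $n-1$ has $u\ge n\,\E\int_0^Yf-\epsilon$. If $n=1$ it never migrates.
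\end{lemma}

\begin{proof}
Fix $\delta<d/2$ and $k$ with $k\delta$ an integer. Here $o(1)$ refers to letting $N\to\infty$, then $k\to\infty$, then $\delta\to0$. Let $\hat Y$ be $Y$ rounded up to a multiple of $\delta$ if $Y\le1/\delta$, and zero otherwise. Round $d$ up to a multiple $\hat d$ of $\delta$.

An ideal path alternates episodes with profile $f$ and independent lengths distributed as $\hat Y$ with dark periods of length $\hat d$. Divide it into steps of length $1/k$. Our source goes through these steps at the jumps of a Poisson process $K$ of rate $k$. Its level is the average of the ideal level over the current step, and it splits as $r_1+r_2$ according to $f_1$ and $f_2$. Its state is the nominal length of the current episode together with the position in the cycle. By the renewal reward theorem,
\[
s=\frac{\E\int_0^{\hat Y}f}{\E\hat Y+\hat d}=n\rho\,\E\!\int_0^Y\!f+o(1),
\]
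and likewise for $s_2$ and $f_2$. Given the ideal path, the energy produced in time $t$ has the same mean as the ideal energy in time $K(t)/k$. Since $\E|K(t)/k-t|\le\sqrt{t/k}$, a job collects expected $r_1$-energy at most $h+k^{-1/2}$. Now~\eqref{e:base} gives the bound on $u_0$.

Call an episode \emph{usable} if every earlier episode at its site, of nominal length $y'$ say, began at least $y'+2\delta$ before it. This depends only on that site's source. It has probability $1-o(1)$ because $\hat d>2\delta$.

The relaxed scheduler draws the marks of each job in advance, so it knows the length of each segment. Divide time into slots of length $\delta$. A segment of rounded length $y>0$ is sent to the site of a usable, still unmatched episode of nominal length $y$ that began in the previous slot. A segment with no such episode goes to a spare server. A matched segment ends at most $y+2\delta$ after its episode began, so usability ensures that the chosen site is idle.

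In the long run, the number of segments of rounded length $y$ that begin in a slot has mean $N\delta n\rho\,\PP(\hat Y=y)$. The corresponding number of usable episodes has the same mean up to a factor $1+o(1)$. The first count is compound Poisson and the second is binomial, and both have variance $O(N)$. Hence all but a fraction $o(1)$ of the segments and episodes are matched. Their lengths are uniformly integrable, so the spare load is $o(1)$, and so is the fraction of time spent in unmatched episodes.

A matched segment covers its episode except for at most $3\delta$ plus the excess of the episode's duration over its nominal length. That excess has mean $o(1)$. The scheduler therefore collects energy at rate $s-o(1)$ per site. Lemma~\ref{l:spare} applies, since its $\eta$ does not depend on the source.
\end{proof}

\section{Exploiting the model}

\subsection{A migration budget}

For $n>0$ let
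\[
R(n,\rho)=1+n\big(1-e^{-d}\big),\qquad d=\frac{1-\rho}{n\rho}.
\]

\begin{theorem}\label{t:budget}
Let sizes be exponential. Consider either blind schedulers with budget $m>0$, and put $n=m$, or size-aware schedulers with budget $m\ge0$, and put $n=m+1$. For every source, every load and every $N$,
\[
u\le R(n,\rho)\,u_0 .
\]
For every such $m$, every $\rho$ and every $\epsilon>0$, there is a source with $u_0>0$ on which, for all large $N$, a work conserving scheduler of the given kind has $u\ge(R(n,\rho)-\epsilon)u_0$.
\end{theorem}

\begin{proof}
\emph{The bound.} Choose a site uniformly. Let its shadow start a job whenever the shadow is idle and the simulated site is busy. This plan has value at least $\rho u_H$, and we must bound its rate.

Call an idle period of the simulated site \emph{exposed} if it begins with an interruption or, in the size-aware case, with the end of any segment. In the blind case a completion also ends the shadow's job. So in both cases the shadow is idle throughout the idle periods that are not exposed. The expected number of exposed periods in $[0,H]$ is at most $(n\rho+o(1))H$.

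In an exposed period the shadow is busy at most until the next ring of its clock. The length $\tau$ of the period, truncated at $H$, is independent of the time to that ring, because the clock does not affect the simulation while the site is idle. Given $\tau$, the expected busy time is thus at most
\[
1-e^{-\tau}\le\big(1-e^{-d}-de^{-d}\big)+e^{-d}\tau ,
\]
by concavity. The bracket is nonnegative.

Let $\beta\le\rho$ be the expected fraction of $[0,H]$ during which the simulated site is busy. The expected busy fraction of the shadow is at most
\[
\beta+n\rho\big(1-e^{-d}-de^{-d}\big)+e^{-d}(1-\beta)+o(1).
\]
This increases with $\beta$. At $\beta=\rho$ it equals $\rho R+o(1)$, since $n\rho d=1-\rho$. The shadow's expected number of completions equals its expected busy time, so its rate is also at most $\rho R+o(1)$. Concavity of $F_H$ gives
\[
\rho u_H\le F_H(\rho R+o(1))\le(R+o(1))F_H(\rho),
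\]
and Lemma~\ref{l:single} gives the bound.

\emph{The blind example.} Fix $d'\in(0,d)$. The source has a sunny state $\mathcal S$ of level one, which it leaves at rate $m$. It then passes through $k$ states of level zero, each left at rate $k/d'$, and returns to $\mathcal S$. Thus $s=1/(1+md')>\rho$. Put $q=(1+d'/k)^{-k}$. A job collects most when it starts in $\mathcal S$, where its expected energy $h$ satisfies $h=(1+mqh)/(1+m)$. By~\eqref{e:base},
\[
u_0\le\frac1{1+m(1-q)},
\]
which tends to $1/R$ as $k\to\infty$ and $d'\to d$.

Put each job on an idle sunny site, and move it whenever that site leaves $\mathcal S$. If there is no idle sunny site, use a spare server until a private mark of rate $m$ occurs. The times of the moves form independent Poisson marks of rate $m$, so this scheduler is $m$-relaxed and has budget $m$.

The number of sunny sites is binomial with mean $sN$, and the number $J$ of jobs is Poisson with mean at most $\rho N$. An idle sunny site therefore exists with probability $1-o(1)$, uniformly in time. Segments begin with intensity $N\rho+mJ$, so those on spare servers are rare. Hence the share tends to one, and Lemma~\ref{l:spare} applies.

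\emph{The size-aware example.} Fix $\ell>0$ and define $w\in(0,1)$ by
\[
1-e^{-\ell}+e^{-\ell-d}w=w .
\]
In Lemma~\ref{l:episode} take $f_2=0$, with $f_1(y)=1$ for $y<\ell$ and $f_1(y)=w$ for $y\ge\ell$. We claim that $h=w$ is admissible.

Suppose that the expected energy of a job is at most $w$ at the beginning of an episode. It is then at most $w$ in the preceding dark period. When time $y\le\ell$ remains in the preceding episode, it is at most $1-e^{-y}+e^{-y-d}w\le w$. Earlier in that episode it is still at most $w$, because the level there is $w$. Backward induction proves the claim for finitely many episodes, and monotone convergence proves it in general.

The lemma now gives ratios $u/u_0$ that come arbitrarily close to, or exceed,
\[
\frac{w+(1-w)(1-e^{-n\ell})}{w}.
\]
As $\ell\to0$ we have $w\sim\ell/(1-e^{-d})$, so this tends to $R$.
\end{proof}

Table~\ref{tab} gives some values. As $n\to\infty$ the factor tends to $1/\rho$, the ratio between using all the renewable energy and ignoring the weather. At light load it grows almost linearly for small $n$, while at heavy load $n=1$ is already close to the limit.

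\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
 & $n=1$ & $n=2$ & $n=5$ & $n\to\infty$\\ \hline
$\rho=0.2$ & 1.982 & 2.729 & 3.753 & 5\\
$\rho=0.5$ & 1.632 & 1.787 & 1.906 & 2\\
$\rho=0.8$ & 1.221 & 1.235 & 1.244 & 1.25
\end{tabular}
\caption{The sharp factor $R(n,\rho)$.}\label{tab}
\end{table}

\subsection{A cap on the migrations of each job}

A ratio says little when $u_0$ is large, so we now bound $u$ for each value of $u_0$. Fix $G$. We say that a class of schedulers has \emph{frontier} $\widehat\Psi$ if the following two statements hold.
\begin{enumerate}
\item[(i)] Every scheduler in the class has $u\le\widehat\Psi(u_0)$, for every source, load and $N$.
\item[(ii)] For all $z\in(0,1)$ and $\epsilon>0$ there are a source and a load with $u_0\le z+\epsilon$ on which, for all large $N$, a work conserving scheduler in the class has $u\ge\widehat\Psi(z)-\epsilon$.
\end{enumerate}
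Our functions will satisfy $\Psi(0)=0$ and $w\le\Psi(w)\le1$. To prove (ii) it is then enough to give, for all $w\in(0,1)$, $\theta\in[0,1]$ and $\epsilon>0$, an example with
\begin{equation}\label{e:target}
u_0\le w+\theta\big(1-\Psi(w)\big)+\epsilon,\qquad
u\ge\Psi(w)+\theta\big(1-\Psi(w)\big)-\epsilon .
\end{equation}
Indeed, take a positive maximizer $w$ in~\eqref{e:hat} and the largest $\theta\in[0,1]$ with $w+\theta(1-\Psi(w))\le z$.

\begin{theorem}\label{t:cap}
Let sizes be exponential and let $m\ge1$ be an integer. Blind schedulers that migrate no job more than $m$ times have frontier $\widehat\Psi_m$, where
\[
\Psi_m(w)=1-(1-w)^{m+1}.
\]
In particular, the supremum of $u-u_0$ is $m(m+1)^{-1-1/m}$.
\end{theorem}

\begin{proof}
\emph{The bound.} Fix a price $w$ and put $x=1-w$. A segment has \emph{index} $k$ if its job has $k$ migrations left. When such a segment begins, the shadow of its site follows it with probability $x^k$, independently of everything else. To follow a segment, the shadow starts a job unless it is already busy. Because of the common clock, it then stays busy for the whole segment.

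On average, a segment of index $k$ thus causes a loss of at most $wx^k$ plus $1-x^k$ times its duration in $[0,H]$. Running jobs complete at rate one. So the expected total duration of the segments of index $k$ in $[0,H]$ equals the expected number of them that end there by completion. We may therefore charge $wx^k$ when a segment of index $k$ begins, and $1-x^k$ if it completes its job. A job whose last segment in $[0,H]$ has index $k$ is charged at most
\[
w\sum_{j=k}^m x^j+1-x^k=1-x^{m+1}=\Psi_m(w).
\]
Lemma~\ref{l:price} gives (i).

\emph{The example.} The source has three states. The sunny state $\mathcal S$ has level one and is left at rate $\kappa=x/w$. A persistent state $\mathcal P$ has level $w+\theta x$ and is left at rate $\rho$. Both lead to a cloudy state $\mathcal C$ of level zero. Choose the two rates out of $\mathcal C$ so that $\mathcal S$ and $\mathcal P$ have stationary probabilities $2\rho$ and $(1+\rho)\rho x^m$. As $\rho\to0$ these rates are $O(\rho)$.

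Let $r_2$ be $\theta x$ in $\mathcal P$ and zero elsewhere. Since $1/(1+\kappa)=w$, a job collects expected $r_1$-energy at most $w+O(\rho)$ from every state. So~\eqref{e:base} gives
\[
u_0\le w+\theta x^{m+1}+O(\rho).
\]

Run each of the first $m$ segments of a job on an idle site in $\mathcal S$, until the job completes or the site leaves $\mathcal S$. Start segment $m+1$ on an idle site in $\mathcal P$ and never move it. When no suitable site exists, use a spare server with private marks of rate $\kappa$.

A job reaches segment $m+1$ with probability $(\kappa/(1+\kappa))^m=x^m$. The number of jobs in that segment is Poisson with mean at most $\rho x^mN$, and only these jobs can occupy sites in $\mathcal P$. The total number of jobs is Poisson with mean at most $\rho N$. Thus idle sites of both kinds exist with probability $1-o(1)$ as $N\to\infty$, and spare segments are rare as before. The limiting share is at least
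\[
1-x^m+x^m\,\frac{w+\theta x}{1+\rho}=\Psi_m(w)+\theta x^{m+1}-O(\rho).
\]
Lemma~\ref{l:spare} gives~\eqref{e:target}. Finally, $\Psi_m(w)-w=x-x^{m+1}$ is largest at $x=(m+1)^{-1/m}$.
\end{proof}

For $m=1$ the theorem has a simple form in terms of the grid shares $c=1-u$ and $c_0=1-u_0$. It says that $c\ge c_0^2$ when $c_0\ge1/2$, and $c\ge c_0-1/4$ otherwise. One migration for each job can eliminate the use of the grid only if a dispatcher already covers three quarters of the work.

\subsection{Known sizes with a general distribution}

Let $S_0=0,S_1,S_2,\dots$ be the partial sums of independent sizes, independent of $L$. Define
\[
M(t)=\E\min(L,t),\qquad \Gamma(t)=\sum_{j\ge0}\PP(L>t+S_j).
\]
The renewal function grows linearly, so $\Gamma(0)<\infty$. For $w<1$ let $\ell$ solve $M(\ell)=w$, and for $w=1$ let $\ell=\infty$. Put
\[
\Psi_G(w)=\int_0^\ell\bar G(t)\,\Gamma(t)\,dt .
\]
This function is Lipschitz and concave, with derivative $\Gamma(\ell)$ for almost every $w$.

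\begin{theorem}\label{t:size}
For every size distribution $G$ of mean one, size-aware schedulers that never migrate have frontier $\widehat\Psi_G$.
\end{theorem}

\begin{proof}
Fix $w$. Let $U$ be the renewal measure, including its atom at zero. Let $f(t)$ be the probability that the renewal process $(S_j)$ has age less than $\ell$ at time $t$. Thus $f=U*(\bar G\,\mathbf 1_{[0,\ell)})$, with $0\le f\le1$ and $f=1$ on $[0,\ell)$. Put $\phi(t)=\int_0^tf$ for $t\ge0$ and $\phi(t)=0$ for $t<0$. Fubini's theorem gives
\[
\E\phi(L)=\int_0^\infty\bar G f=\Psi_G(w).
\]
In particular $\Psi_G(1)=1$, and so $w\le\Psi_G(w)\le1$. The renewal identity $U*\bar G=1$ gives, for $t\ge0$,
\begin{equation}\label{e:ren}
\phi(t)-\E\phi(t-L)=\int_0^tf(t-y)\,\bar G(y)\,dy=\min\{M(t),w\}.
\end{equation}

\emph{The bound.} The shadow knows when a simulated job will end. It starts a job of its own whenever it is idle and more than $\ell$ of the simulated job remains. Consider its expected loss on that job, counted from a moment when it is idle and time $t$ remains. This loss is $\max(t,0)$ for $t\le\ell$. For $t>\ell$ it is $w$ plus the expected loss at $t-L$. By~\eqref{e:ren}, $\phi$ obeys the same recursion. The number of starts has finite mean, so iterating shows that the loss equals $\phi(t)$.

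If the shadow is still busy when a simulated job of size $L$ begins, it first becomes idle with less time remaining. As $\phi$ is nondecreasing, the expected loss on that job is at most $\phi(L)$ in all cases. Truncating at $H$ only reduces it. Summing over the jobs that arrive in $[0,H]$ and applying Lemma~\ref{l:price} gives (i).

\emph{The example.} Use Lemma~\ref{l:episode} with $n=1$, $f_1=f$ and $f_2=\theta(1-f)$. By~\eqref{e:ren}, a job started inside an episode with profile $f_1$ collects expected energy at most $w$ from it. Since $\bar G$ is nonincreasing, the same is true of a job started in the preceding dark period. Later episodes contribute at most $\E(L-d)^+$. So we can take $h=w+\E(L-d)^+$, which tends to $w$ as $\rho\to0$. Since $\E\int_0^Lf_2=\theta(1-\Psi_G(w))$, we obtain~\eqref{e:target}.
\end{proof}

For deterministic sizes $\Psi_G(w)=w$, and nothing is gained. For exponential sizes $\Gamma(t)=2e^{-t}$, so $\Psi_G(w)=2w-w^2=\Psi_1(w)$. Size information and a single migration then have exactly the same frontier. Heavy tails can make sizes more valuable, but only up to a universal limit.

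\begin{theorem}\label{t:e}
For $0<w<1$ we have $\sup_G\Psi_G(w)=w-w\ln w$. Consequently, for size-aware schedulers that never migrate, the supremum of $u-u_0$ over all sources, loads, $N$ and size distributions of mean one is $1/e$.
\end{theorem}

\begin{proof}
By the previous proof, $\Psi_G(w)$ is the expected loss of an initially idle shadow on a job of size $L$. That shadow makes $\Gamma(\ell)$ starts on average. It leaves uncovered a time at most $\min(L,\ell)$, whose mean is $w$. Hence, for almost every $w$,
\[
\Psi_G(w)\le w\Psi_G'(w)+w,\qquad\text{that is,}\qquad
\Big(\frac{\Psi_G(w)}{w}\Big)'\ge-\frac1w .
\]
Integrating from $w$ to $1$ gives $\Psi_G(w)\le w-w\ln w$.

For the converse, let $Z$ take values in $[1,K]$, with $\PP(Z>t)=1/t$ for $1\le t<K$. Its mean is $A=1+\ln K$. Let $G$ be the law of $Z/A$, with $K$ so large that $wA\ge1$. Measure time in the units of $Z$. Then $M(t)=1+\ln t$ on $[1,K]$, and the price of a start is $wA=1+\ln\ell$.

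A job of size $t\le\ell$ causes loss $t$. A job of size $t>\ell$ causes at least $(t-\ell)/M(t)$ starts on average, by Wald's identity for sizes truncated at $t$. Therefore
\[
A\Psi_G(w)\ge\ln\ell+wA\int_\ell^K\frac{t-\ell}{t^2(1+\ln t)}\,dt
\ge(wA-1)+\Big(wA\ln\frac1w-1\Big).
\]
Divide by $A$ and let $K\to\infty$. The last assertion follows from Theorem~\ref{t:size}, because $-w\ln w$ has maximum $1/e$.
\end{proof}

The extremal tail $1/t$ is close to the one that Harchol-Balter and Downey~\cite{hbd} measured for process lifetimes.

\subsection{The assumptions on the sources}

Some of our examples use levels between zero and one, but this is not essential. Attach to the source a bit that is redrawn, with mean equal to the current level, at every transition and also at rate $\nu$. Use the bit as the new level. A scheduler that ignores the bits keeps its share. Knowing the current bit changes the expected energy of a job by at most $1/\nu$, so $u_0$ grows by at most $1/\nu$. All four theorems therefore remain sharp for multi-state sources with levels zero and one.

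Independence, on the other hand, cannot be dropped from Theorem~\ref{t:budget}. Take exponential sizes and independent two-state sources with mean $s'$ slightly above $\rho$ and $\nu_S+\nu_C=\nu$. In the spirit of~\cite{nsb}, add a common chain with a good and a bad state. The good state has probability $p$ and mean duration one, and in the bad state no site produces anything.

The times at which a dispatcher starts jobs are those of an $M/M/N$ queue, and they are independent of the weather. Whatever its present state, the individual source of a site is sunny a time $t$ later with probability at most $s'+e^{-\nu t}$. Hence $u_0\le p(s'+1/\nu)$.

Now consider a blind scheduler that, during good periods only, keeps jobs on sunny sites whenever it can. It moves jobs when a good period begins, and when their site turns cloudy within one. Since $s'>\rho$, its share tends to $p$ as $N\to\infty$, and it has budget $p(1+\nu)$. Take $s'$ close to $\rho$, then $\nu$ large, then $p$ small. The ratio $u/u_0$ approaches $1/\rho$ while the budget tends to zero. For independent sources, a vanishing budget gives a blind scheduler a factor tending to one.

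\section{Conclusions}

For independent Markov sources, we have found how far migration and size information can improve on the dispatching model of~\cite{nsb}. With exponential jobs, the sharp factor is known for every load and every average budget, and knowing the sizes counts as one more migration per job. For such jobs, either a single migration or size information alone raises the renewable share by at most $1/4$. Without migration, size information raises it by at most $1/e$ for any finite-mean distribution.

These are worst-case limits, and a particular source may offer much less. We have not determined the frontiers at a fixed load, the frontier when a migration cap is combined with known sizes, or the value of migration for non-exponential jobs.

\end{document}
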